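# EXPONENTIAL PENALTIES AND THE LOCAL SOLUTION OF SPARSE CONVEX PROGRAMS WITH A KNOWN INTERIOR POINT

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex programs with bounded blocks of variables and a separable concave objective. Each constraint involves at most $\Delta$ blocks, and each block occurs in at most $\Delta$ constraints. Given a point interior to the constraints by a margin $\gamma$, an exactly feasible solution is computed in $O(\log\Delta/(\gamma^2\epsilon))$ rounds of messages between constraints and their variables, however large the program is. Its error is at most $\epsilon$ times the gain available without the constraints. The method solves local convex subproblems exactly and is analyzed through an exponential penalty function. For $\Delta\ge4$ and $\gamma,\epsilon\le1/100$, the number of rounds is optimal up to an absolute constant, even among randomized methods for linear programs. Finding the interior point, in contrast, can require a number of rounds that grows logarithmically with the size of the program.

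---

This paper concerns the nonlinear program (NLP)

$$\text{maximize } f(x)=\sum_{j=1}^n f_j(x_j) \tag{1}$$

subject to

$$g_i(x)\le0 \text{ for } i=1,\dots,m,\qquad x_j\in X_j \text{ for } j=1,\dots,n. \tag{2}$$

Each $x_j$ is a block of variables, each $f_j$ is concave, and each $g_i$ is a convex function of the blocks indexed by a small set $J_i$. The optimal value is $f^*$.

Murphy [13] treated constrained problems by maximizing

$$F(x)=f(x)-\frac1s\sum_{i=1}^m e^{r g_i(x)},\qquad r\ge s\ge1. \tag{3}$$

He showed that the maximum of $F$ is at least $f^*-m/s$. For differentiable convex programs with an interior point, he also showed that the maximizers become feasible as $r/s\to\infty$. One of his motives was that finding an interior starting point may cost as much as solving the program.

The bound $m/s$ is an error per constraint, so it keeps its meaning in an arbitrarily large program. The value of $r/s$ needed for feasibility, however, depends on the program, and neither result counts the work of maximizing (3). We ask whether the effort needed to reach a feasible and nearly optimal point must grow with the size of the program at all.

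Effort is measured as in decomposition methods. Form a network with one node for each block and one for each constraint, and join $i$ to $j$ when $j\in J_i$. Each node starts with its own data. In a *round*, it computes and then sends a message to each neighbor. Thus the number of rounds also measures how distant the data are on which a block of the solution depends.

Suppose that the blocks lie in unit balls, that degrees are at most $\Delta$, and that a known point stays feasible for the $g_i$ when every block is moved by up to $\gamma$. Let the permitted error be $\epsilon$ times the gain over that point which would be available without the $g_i$. We show that

$$\frac{\log\Delta}{\gamma^2\epsilon} \tag{4}$$

rounds suffice, up to an absolute constant (Theorem 2). For $\Delta\ge4$ and small $\gamma$ and $\epsilon$, that many are also necessary (Theorem 4). No smoothness, strong concavity, sign condition or independence of constraint gradients is assumed. Finding an interior point is the harder task in a large program, since its cost is unbounded as the size grows (Theorem 3).

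The function (3) is the main tool. After $K$ steps, a simple decomposition method satisfies Murphy's inequality, up to a factor $3\Delta$, with $r=s=K/4$ (Theorem 1). Large violations are therefore exponentially rare. This pays for repairing them, although a repair spreads through a neighborhood whose size is exponential in its radius.

The solution of linear programs from local information was proposed by Papadimitriou and Yannakakis [14]. Most later work treats packing and covering programs, where a violated constraint can be repaired without harming another. For these, Kuhn, Moscibroda and Wattenhofer [9, 10] obtain $O(\log n/\epsilon)$ rounds, and $O(\log^2\Delta/\epsilon^4)$ for zero-one data. They also prove a lower bound of order $\log\Delta/\log\log\Delta$. Ahmadi, Kuhn and Oshman [1] obtain $O(\log\Delta/\epsilon^2)$ for maximum fractional matching, which Corollary 1 reduces to $O(\log\Delta/\epsilon)$.

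Iteration counts proportional to $1/\epsilon$ are due to Sherman [15], Boob, Sawlani and Wang [2], and Diakonikolas and Kornowski [4]. Their bounds contain logarithms of the size. Floréen, Kaski, Musto and Suomela [7] show that max-min linear programs, whose objective is not separable, have no local approximation scheme. Results on the decay of sensitivity [3, 16] give radii independent of size, but they assume curvature and well-conditioned constraint gradients. We know of no earlier determination of the number of rounds under an interiority assumption alone.

Our iteration is the alternating direction method [8], and its one-step inequality is of the standard kind used by He and Yuan for its ergodic rate (*SIAM Journal on Numerical Analysis*, 2012). Penalties that vary between nodes appear in [17]. Our rule for raising them draws on two earlier ideas: Sherman's use of a metric proportional to the multipliers [15], and the use of bounded coordinates to pay for growing weights [5]. The lower bounds use indistinguishable neighborhoods in trees, as in [7, 11], and subdivided edges, as in [6].

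## Convergence Results

We write $|\cdot|$ for the Euclidean norm and put

$$X=\prod_j X_j,\qquad N=\sum_i|J_i|,\qquad Z_i=\Big\{z\in\prod_{j\in J_i}X_j:\ g_i(z)\le0\Big\}.$$

Sums over $ij$ run over the $N$ edges of the network.

Constraint $i$ keeps a copy $z_{ij}$ of each of its blocks. Edge $ij$ carries a multiplier $u_{ij}$ and a penalty $\rho_{ij}$. Given weights $\pi_i>0$, start from $x^0=0$, $u^0=0$, $\rho^0_{ij}=\pi_i$, and repeat

$$z_i^{k+1}=\arg\min_{z\in Z_i}\ \sum_{j\in J_i}\Big(u_{ij}^k\cdot z_j+\tfrac12\rho_{ij}^k|z_j-x_j^k|^2\Big), \tag{5}$$

$$x_j^{k+1}\in\arg\max_{y\in X_j}\ f_j(y)+\sum_{i:\,j\in J_i}\Big(u_{ij}^k\cdot y-\tfrac12\rho_{ij}^k|z_{ij}^{k+1}-y|^2\Big), \tag{6}$$

$$u_{ij}^{k+1}=u_{ij}^k+\rho_{ij}^k\,(z_{ij}^{k+1}-x_j^{k+1}), \tag{7}$$

$$\rho_{ij}^{k+1}=\max\{\rho_{ij}^k,\ |u_{ij}^{k+1}|/3\}. \tag{8}$$

An iteration takes two rounds. Subproblems are solved exactly, and arithmetic is over the reals.

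Let $\bar x$ and $\bar z$ be the averages of iterates $1,\dots,K$, and put $t_{ij}=|\bar z_{ij}-\bar x_j|$. The trial multipliers $\bar v$ are the average of

$$v_{ij}^k=u_{ij}^k+\rho_{ij}^k(z_{ij}^{k+1}-x_j^k),\qquad k=0,\dots,K-1.$$

The dual function is

$$D(v)=\max\Big\{f(x')+\sum_{ij}v_{ij}\cdot(x_j'-z_{ij}'):\ x'\in X,\ z_i'\in Z_i\Big\}. \tag{9}$$

Taking $x'$ optimal and $z'_{ij}=x'_j$ shows that $D(v)\ge f^*$ for every $v$.

**Theorem 1** Suppose that

(a) each $X_j$ is a compact convex subset of the unit ball of a Euclidean space, $0\in X_j$, and $f_j$ is concave and continuous on $X_j$;

(b) each $g_i$ is a finite convex function of the blocks in $J_i\neq\emptyset$, and every node has degree at most $\Delta$, where $\Delta\ge2$;

(c) NLP is feasible.

Then for every $K\ge1$,

$$f(\bar x)-\frac1K\sum_{ij}\pi_i\,e^{Kt_{ij}/4}\ \ge\ D(\bar v)-\frac3K\sum_i|J_i|\pi_i. \tag{10}$$

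To compare this with (3), suppose that $g_i$ has Lipschitz constant one for the norm $\max_j|x_j|$. Since $\bar z_i\in Z_i$, we have $g_i(\bar x)\le\max_j t_{ij}$. With $\pi_i=4$ and $r=s=K/4$, inequality (10) gives

$$F(\bar x)\ge f^*-3\Delta m/s.$$

Murphy's bound for the exact maximizer of $F$ is $f^*-m/s$.

**Lemma 1** Under conditions a, b and c, every edge satisfies

$$Kt_{ij}\le3+4\ln(\rho_{ij}^K/\pi_i). \tag{11}$$

**Proof** Drop the subscripts, and put $\mu^k=u^k/\rho^k$ and $\lambda_k=\rho^{k+1}/\rho^k$. By (8), $|\mu^k|\le3$. By (7),

$$\lambda_k\mu^{k+1}=\mu^k+z^{k+1}-x^{k+1}.$$

The right side has norm at most $5$, so (8) gives $1\le\lambda_k\le5/3$. On this interval $3(\lambda-1)\le4\ln\lambda$, by concavity of the logarithm and a check at the endpoints. Now sum

$$z^{k+1}-x^{k+1}=\mu^{k+1}-\mu^k+(\lambda_k-1)\mu^{k+1}$$

over $k<K$. Since $\mu^0=0$, we obtain $Kt\le3+3\sum_k(\lambda_k-1)\le3+4\sum_k\ln\lambda_k$. ∎

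**Proof of Theorem 1** Regard $x$ as a vector indexed by edges, with entry $x_j$ on edge $ij$. Multiplication by $\rho$ is edge by edge, and $\|a\|_\rho^2=\sum_{ij}\rho_{ij}|a_{ij}|^2$. Fix $x'\in X$ and $z_i'\in Z_i$, and define

$$V(x,u,\rho)=\|x-x'\|_\rho^2+\|u\|_{1/\rho}^2.$$

Consider one iteration and mark the new values by $+$. Put $a=x^+-x$ and $b=z^+-x^+$, so that $u^+=u+\rho b$ and $v=u^++\rho a$. The optimality conditions for (5) and (6) are

$$v\cdot(z'-z^+)\ge0,\qquad f(x')+u^+\cdot(x'-x^+)\le f(x^+).$$

Together they give

$$f(x')+v\cdot(x'-z')-f(x^+)\le\rho a\cdot(x'-x^+)-u^+\cdot b-\rho a\cdot b. \tag{12}$$

We have the identities

$$2\rho a\cdot(x'-x^+)=\|x-x'\|_\rho^2-\|x^+-x'\|_\rho^2-\|a\|_\rho^2,$$

$$-2u^+\cdot b=\|u\|_{1/\rho}^2-\|u^+\|_{1/\rho}^2-\|b\|_\rho^2.$$

Hence twice the right side of (12) equals

$$V(x,u,\rho)-V(x^+,u^+,\rho)-\|a+b\|_\rho^2. \tag{13}$$

The purpose of rule (8) is that raising a penalty lowers $V$. On an edge with $\rho^+>\rho$ we have $|u^+|=3\rho^+$. Replacing $\rho$ by $\rho^+$ therefore changes that edge's contribution to $V$ by

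$$(\rho^+-\rho)\Big(|x_j^+-x_j'|^2-9\frac{\rho^+}{\rho}\Big)\le-5(\rho^+-\rho). \tag{14}$$

Sum (12)–(14) over $K$ iterations. Initially $V\le\sum_{ij}\pi_i$, and $V$ is never negative. By concavity of $f$,

$$2K\big[f(x')+\bar v\cdot(x'-z')-f(\bar x)\big]\le6\sum_{ij}\pi_i-5\sum_{ij}\rho_{ij}^K. \tag{15}$$

Maximize over $x'$ and $z'$. Lemma 1 gives $\rho_{ij}^K\ge e^{-3/4}\pi_ie^{Kt_{ij}/4}$, and $\frac52e^{-3/4}>1$. This proves (10). ∎

The point $\bar x$ may be interior or exterior. To make it feasible we use an interior point. Say that $x^\circ\in X$ has *margin* $\gamma$ if all the inequalities $g_i(x)\le0$ hold whenever $|x_j-x_j^\circ|\le\gamma$ for all $j$. For scalar variables and constraints $\sum_ja_{ij}x_j\le b_i$, the origin has margin $\gamma$ when $b_i\ge\gamma\sum_j|a_{ij}|$ for every $i$.

We take the known interior point to be the origin. Any other can be moved there by translating and halving all variables, which halves its margin. Put

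$$c_j=\max_{X_j}f_j-f_j(0),\qquad C=\sum_jc_j,\qquad \Lambda=\ln(2\Delta^2). \tag{16}$$

Thus $C$ is the gain that would be available without the constraints $g_i$.

**Theorem 2** Suppose that conditions a and b hold, and that

(d) the origin has margin $\gamma$, where $0<\gamma\le1$.

Let $0<\epsilon\le1$ and $K=\lceil64\Lambda/(\gamma^2\epsilon)\rceil$. There is a deterministic method that takes at most $6K$ rounds and returns a feasible point $\hat x$ with

$$f(\hat x)\ge f^*-\epsilon C. \tag{17}$$

The nodes need to know only $\Delta$, $\gamma$, $\epsilon$ and their own data. Each message is a number or a vector of the dimension of one block.

A feasible origin cannot replace condition d. Consider maximizing $\sum x_j$ subject to $x_j\le x_{j+1}$, where $X_j=[0,1]$ for $j<n$ and $X_n$ is either $[0,1]$ or $\{0\}$. A variable that has not heard from the end of the chain must return zero to be sure of feasibility. The number of rounds is then proportional to $n$.

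Separability of $f$ is a mild requirement. Suppose a finite concave term $\psi$ couples several blocks, with $|\psi-\psi(0)|\le c$ on the product of their unit balls. Introduce a variable $x_0\in[-1,1]$ with objective $c(3x_0-2)$ and constraint $c(3x_0-2)\le\psi(x)-\psi(0)$. The origin has margin $1/3$ for this new constraint, which must be counted in $\Delta$.

**Proof of Theorem 2** We first spread the numbers $c_j$ over nearby constraints to obtain weights, and run (5)–(8). Each block is then drawn toward the origin by a factor of its own. The factor must be large near a violated constraint, and it must vary slowly so that no new violation is created. The resulting loss is charged to the exponential term in (10).

Put $\alpha=1-\gamma/2$ and $R=\lceil(2/\gamma)\ln(2/\epsilon)\rceil$. Then $\alpha^R\le\epsilon/2$ and $R\le K$. Write the distance in the network from constraint $i$ to block $j$ as $2d(i,j)+1$. Let $B$ be the $m\times n$ zero-one matrix with $B_{ij}=1$ when $j\in J_i$, and define

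$$\pi=\sum_{d=0}^{R-1}e^{-\Lambda(d+1)}(BB^{\mathsf T})^dBc. \tag{18}$$

This takes at most $2R$ rounds. The entries of $(BB^{\mathsf T})^dB$ count walks of length $2d+1$, and its column sums are at most $\Delta^{2d+1}$. Therefore

$$\pi_i\ge\sum_{j:\,d(i,j)<R}e^{-\Lambda(d(i,j)+1)}c_j,\qquad \sum_i|J_i|\pi_i\le C. \tag{19}$$

Omit the constraints with $\pi_i=0$ and perform $K$ iterations on the remaining program. Its optimal value is at least $f^*$. With $t_i=\max_{j\in J_i}t_{ij}$, Theorem 1 gives

$$f(\bar x)-\frac1K\sum_{i:\,\pi_i>0}\pi_ie^{Kt_i/4}\ge f^*-\frac{3C}K. \tag{20}$$

Set $\sigma_i=\min\{1,2t_i/\gamma\}$ if $\pi_i>0$, and $\sigma_i=1$ otherwise. Define

$$\tau_j=\max\Big\{\frac\epsilon2,\ \max_i\alpha^{d(i,j)}\sigma_i\Big\},\qquad \hat x_j=(1-\tau_j)\bar x_j. \tag{21}$$

Terms with $d(i,j)\ge R$ do not affect $\tau_j$. Thus (21) is computed in $2R$ further rounds by passing on maxima, and the total is at most $6K$. Also $\hat x_j\in X_j$, since $0\in X_j$.

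We next check feasibility. Fix any constraint $i$, and let $\sigma=\max_{j\in J_i}\tau_j$, so that $\sigma\ge\sigma_i$. For $j,l\in J_i$, definition (21) gives $\tau_j\ge\alpha\tau_l$. Hence

$$0\le\sigma-\tau_j\le\gamma\sigma/2\qquad\text{for } j\in J_i. \tag{22}$$

If $\sigma=1$, then $|\hat x_j|\le\gamma/2$ on $J_i$, and condition d gives $g_i(\hat x)\le0$. If $\sigma<1$, then $\pi_i>0$ and $t_i\le\gamma\sigma/2$. In that case write

$$\hat x_j=(1-\sigma)\bar z_{ij}+\sigma\eta_j,\qquad \sigma\eta_j=(\sigma-\tau_j)\bar x_j+(1-\sigma)(\bar x_j-\bar z_{ij}).$$

By (22), $|\eta_j|\le\gamma$. Convexity now gives $g_i(\hat x)\le(1-\sigma)g_i(\bar z_i)+\sigma g_i(\eta)\le0$.

It remains to bound the loss. By concavity, $f_j(\hat x_j)\ge f_j(\bar x_j)-c_j\tau_j$. The blocks with $\tau_j=\epsilon/2$ lose at most $\epsilon C/2$ in all.

Take a block with $c_j>0$ and $\tau_j>\epsilon/2$. Assign it to a constraint $i$ attaining the maximum in (21), and put $d=d(i,j)$. Then $d<R$, so $\pi_i>0$, and

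$$t_i\ge\frac\gamma2\tau_j\alpha^{-d}\ge\frac\gamma2\tau_j\Big(1+\frac{\gamma d}2\Big).$$

Let $\beta=K\gamma\tau_j/8$. The choice of $K$ gives $\beta\ge4\Lambda/\gamma\ge8/\gamma$. Consequently

$$\frac{Kt_i}4\ge\beta\Big(1+\frac{\gamma d}2\Big)\ge\frac{3\beta}4+\Lambda(d+1),\qquad e^{3\beta/4}\ge\beta^2\ge\frac{8\beta}\gamma=K\tau_j.$$

It follows that

$$c_j\tau_j\le\frac1K\,c_je^{-\Lambda(d+1)}e^{Kt_i/4}. \tag{23}$$

By (19) and (23), the blocks assigned to $i$ lose at most $\pi_ie^{Kt_i/4}/K$ together. These are the terms subtracted in (20). Therefore

$$f(\hat x)\ge f^*-3C/K-\epsilon C/2\ge f^*-\epsilon C.\qquad∎$$

For fixed $\Delta$, $\gamma$ and $\epsilon$, any one block of $\hat x$ can thus be computed from a bounded part of the program. A change in one constraint that preserves conditions b and d alters only a bounded number of blocks.

In covering programs a repair does not spread, and Theorem 1 gives a relative error directly.

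**Corollary 1** Let $w_j>0$, let all degrees be at most $\Delta$, where $\Delta\ge2$, and let $1\le|J_i|\le\nu$. Consider the dual pair

$$\min\Big\{\sum_jw_jx_j:\sum_{j\in J_i}x_j\ge1,\ x\ge0\Big\},\qquad \max\Big\{\sum_iy_i:\sum_{i:\,j\in J_i}y_i\le w_j,\ y\ge0\Big\}. \tag{24}$$

For $0<\epsilon\le1$, feasible solutions whose values differ by a factor of at most $1+\epsilon$ can be computed deterministically in $O(\nu\log\Delta/\epsilon)$ rounds.

For $\nu=2$, the first program is weighted fractional vertex cover. With all $w_j=1$, the second is maximum fractional matching.

**Proof** Let $W$ be the common optimal value. Take $X_j=[0,1]$, $f_j=-w_jx_j$, $\omega_i=\min_{j\in J_i}w_j$ and $\pi_i=\omega_i/\Delta^2$. The vector $\omega/\Delta$ is dual feasible, so $\sum_i|J_i|\pi_i\le W$. Put $K=\lceil(8\nu\Lambda+6)/\epsilon\rceil$ and $t_0=4\Lambda/K$. In this proof $a_+$ and $a_-$ denote $\max\{a,0\}$ and $\max\{-a,0\}$.

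Since $e^a\ge2a_+$,

$$\frac{\pi_i}Ke^{Kt/4}=\frac{2\omega_i}Ke^{K(t-t_0)/4}\ge\omega_i(t-t_0)_+.$$

Starting from $\bar x$, let each constraint add $\sum_j(t_{ij}-t_0)_+$ to its cheapest variable. Every covering sum is then at least $1-\nu t_0$. By (10), the cost is at most $-D(\bar v)+3W/K$. Division by $1-\nu t_0$ yields a feasible point. Its cost $P\ge W$ satisfies

$$(1-\nu t_0-3/K)P\le-D(\bar v). \tag{25}$$

For the dual solution, put $y_i=(\min_{j\in J_i}\bar v_{ij})_+$, and let $S_j$ be the sum of $y_i$ over the constraints containing $j$. From (9),

$$-D(\bar v)=\sum_i\min_{z\in Z_i}\bar v_i\cdot z-\sum_j\Big(\sum_i\bar v_{ij}-w_j\Big)_+.$$

The $i$-th minimum is at most $y_i-\sum_j(\bar v_{ij})_-$. To see this, take $z$ to be the indicator of the negative entries of $\bar v_i$, or of one smallest entry if none is negative. Also $y_i\le\bar v_{ij}+(\bar v_{ij})_-$. Hence

$$-D(\bar v)\le\sum_iy_i-\sum_j(S_j-w_j)_+.$$

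Divide $y_i$ by $\max_{j\in J_i}\max\{1,S_j/w_j\}$. This makes $y$ feasible and loses at most $\sum_j(S_j-w_j)_+$. Its value is then at least $-D(\bar v)$, which by (25) is at least $(1-\epsilon/2)P\ge P/(1+\epsilon)$. ∎

## Lower Bounds

We now allow any method that takes $T$ rounds. The nodes have distinct names from $1,\dots,n+m$, and they know $n,m,N,\Delta,\gamma,\epsilon$. They may draw random numbers, and neither computation nor message length is limited. A guarantee must hold for every naming. The programs below are linear with $X_j=[-1,1]$, and we may assume that all outputs lie in this interval.

The *view* of radius $d$ from a node is the part of the network within distance $d$, together with its coefficients. The output of a variable is determined by its view of radius $T+1$ and by the names and random numbers found there. We assign names uniformly at random. The expected output then depends only on the isomorphism type of that view. No other property of the method will be used.

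Fix integers $\ell,h\ge2$, and put $\delta=1/(4(\ell+1))$. Take a rooted tree whose leaves are at depth $h$ and whose other vertices have degree three. Each edge gives two opposite arcs $a$ and $\bar a$, so there are $L=6(2^h-1)$ arcs. Give each arc variables $y_{a,1},\dots,y_{a,\ell}$, and define linear forms at the *positions* $p=0,\dots,\ell$ by

$$\phi_{a,p}(y)=\begin{cases}-\frac13\sum_b y_{b,1}&\text{for } p=0,\\[2pt] y_{a,p}-y_{a,p+1}&\text{for } 0<p<\ell,\\[2pt] \frac12(y_{a,\ell}+y_{\bar a,\ell})&\text{for } p=\ell.\end{cases} \tag{26}$$

The sum is over the three arcs $b$ that leave the same vertex as $a$. If $a$ leaves a leaf, put $\phi_{a,0}=y_{a,1}$ instead. These exceptional forms and their variables make up the *rim*. The coefficients of every form have absolute sum at most $2$. Finally, with $A$ the set of three arcs leaving the root, put

$$Y=\frac13\sum_{a\in A}(y_{a,\ell}-y_{\bar a,\ell}). \tag{27}$$

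We shall turn every form into a constraint by one common rule. Away from the rim, the resulting network agrees with the one built from the infinite tree of degree three. The automorphisms of that tree are transitive on arcs. This gives the following symmetry property.

(S) Two variables of the same kind and position, both farther than $d$ from the rim, have views of radius $d$ that are isomorphic by a map preserving positions.

**Lemma 2**

(i) Some $y$ with entries in $[-1,1]$ has $\phi_{a,p}(y)\le-\delta$ for all $a$ and $p$.

(ii) For every $y$, $\ \frac13\sum_{a\in A}\sum_{p=0}^\ell\phi_{a,p}(y)=-Y/2$.

(iii) If $T\le4\ell(h-1)$, the six variables in (27) are farther than $T+1$ from the rim.

**Proof** For (i), take $y_{a,p}=\frac12+p\delta$ on arcs pointing away from the root and $y_{a,p}=-1+p\delta$ on the others. Every form then equals $-\delta$, except those at position zero at the root and the leaves, which are smaller.

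The sum in (ii) telescopes to $\frac16\sum_{a\in A}(y_{\bar a,\ell}-y_{a,\ell})$.

For (iii), crossing an edge of the tree takes $4\ell$ steps in the network. The distance in question is therefore at least $2(\ell-1)+4\ell(h-1)$. ∎

We first apply this construction to the search for a starting point.

**Theorem 3**

(i) Suppose that conditions a and b hold, that some unknown point of $X$ has margin $\gamma$, and that $\gamma$ and $N$ are known. A point with margin $\gamma/2$ can be found in $2\lceil8\ln(3N)/\gamma\rceil$ rounds.

(ii) For $0<\gamma\le1/100$ and every integer $h\ge2$, there is a system of linear inequalities with $\Delta=4$ and $N\le2^{h+1}/\gamma$ that has a point of margin $\gamma$, but for which no method with $T\le(h-1)/(8\gamma)$ finds a feasible point with probability at least $9/10$.

Thus the worst case is of order $\log N/\gamma$ when $\gamma\le1/100$ and $N\ge\gamma^{-2}$. Part (i) is included for comparison. Bounds of that order can also be derived from the network decompositions of [12] or, for linear constraints, from [15].

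**Proof** For (i), replace $g_i(z)$ by the convex function $\max\{g_i(z+\eta):|\eta_j|\le\gamma\text{ for all }j\}$. The new system is feasible. Theorem 1, with $f=0$ and $\pi_i=1$, gives $\sum_{ij}e^{Kt_{ij}/4}\le3N$. For $K\ge8\ln(3N)/\gamma$, every $t_{ij}$ is at most $\gamma/2$. Since $\bar z_i$ has margin $\gamma$ for the original constraint $i$, the point $\bar x$ has margin $\gamma/2$.

For (ii), take $\ell+1=\lfloor1/(16\gamma)\rfloor$ and the constraints $\phi_{a,p}(y)+\delta/2\le0$. The point of Lemma 2(i) has margin $\delta/4\ge\gamma$. Degrees are at most four, and $N\le3L(\ell+1)\le2^{h+1}/\gamma$.

Since $\ell\ge1/(32\gamma)$, we have $T\le4\ell(h-1)$. By (S) and Lemma 2(iii), the output satisfies $\mathbb E\,Y=0$. By Lemma 2(ii), every feasible point has $Y\ge(\ell+1)\delta=1/4$. As $Y\ge-2$ always, success with probability at least $9/10$ would give

$$\mathbb E\,Y\ge\frac9{10}\cdot\frac14-\frac1{10}\cdot2=\frac1{40}, \tag{28}$$

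a contradiction. ∎

For a feasible system with Lipschitz constants at most one, Theorem 1 keeps the average of $e^{rg_i}$ at most $3\Delta$ with $r$ proportional to the number of rounds. No method can do so with $r$ of larger order.

**Corollary 2** For each $T\ge1$ there is a feasible linear system, with $\Delta=4$ and rows of absolute sum at most one, on which the output of every $T$-round method under random naming satisfies

$$\mathbb E\,\frac1m\sum_ie^{rg_i}\ge2^{-T/8-3}e^{r/24}\qquad\text{for all } r>0.$$

**Proof** Take $\ell=2$, $h=\lceil T/8\rceil+1$ and $g_{a,p}=(\phi_{a,p}+\delta)/2$. Again $\mathbb E\,Y=0$, so the nine constraints with $a\in A$ have expected average value $\delta/2=1/24$. They form a fraction at least $2^{-h-1}$ of all constraints. Apply Jensen's inequality. ∎

We finally show that the dependence on all three parameters in Theorem 2 is necessary.

**Theorem 4** Let $\Delta\ge4$ be an integer and $0<\gamma,\epsilon\le1/100$. Suppose that on every linear program satisfying conditions a, b and d, a $T$-round method returns a feasible point satisfying (17) with probability at least $9/10$. Then

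$$T>\frac{\ln\Delta}{500\,\gamma^2\epsilon}. \tag{29}$$

This remains true if only programs with scalar variables, $c_j\in\{0,1\}$ and $C\ge n/10$ are admitted.

**Proof** In the system (26), a method is forced into error only far from the rim, and few constraints lie there. We give each constraint a variable that can relax it, and we connect these variables to the objective through trees that take minima. Relaxing even the few central constraints then lowers most of the objective. The connections are made at random, so that they do not reveal the direction of the rim.

Put

$$\ell+1=\Big\lfloor\frac1{64\gamma\epsilon}\Big\rfloor,\qquad H=\Big\lfloor\frac1{10\gamma}\Big\rfloor,\qquad h=\lfloor H\log_2(\Delta-1)\rfloor-3.$$

The restrictions on the parameters give

$$\delta\le\gamma,\qquad \ell\ge\frac7{512\gamma\epsilon},\qquad H\ge\frac7{80\gamma},\qquad h-1\ge\frac H2\ln\Delta,$$

as well as $\frac13(\Delta-1)^H\le L\le(\Delta-1)^H$. If (29) fails, it follows that $T\le4\ell(h-1)$. We assume this and derive a contradiction.

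A *core* consists of the variables $y_{a,p}$, a new variable $\xi_{a,p}$ for each form, and the constraints

$$\phi_{a,p}(y)+\delta\le8\gamma\big(\tfrac12-\xi_{a,p}\big). \tag{30}$$

Property (S) holds within a core for both kinds of variables.

Let $U$ be a rooted tree with exactly $L$ leaves, all at depth $H$, and at most $\Delta-1$ children at each vertex. A *collector* consists of two copies of $U$ with their roots joined by an edge. The leaves of one copy are its inputs, and those of the other are its outputs. Direct all edges from the inputs toward the outputs. Each vertex is a variable, and an edge from $\xi$ to $\xi'$ imposes

$$\xi'\le\xi+2\gamma. \tag{31}$$

Thus every output is at most every input plus $\theta$, where $\theta=2\gamma(2H+1)\le1/2$.

Take $M$ cores and, for each position $p$, take $M$ collectors. In each collector, mark the inputs with the $L$ arcs by a uniformly random bijection. For each pair $(a,p)$, match the $M$ cores uniformly at random with the $M$ collectors of position $p$. Identify $\xi_{a,p}$ in each core with the input marked $a$ in its partner. All these choices are independent, and the marks are not part of the data. The objective is the sum of all outputs.

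Every degree is at most $\Delta$. The origin has margin $\gamma$, by (31) and the inequality $2\gamma+\delta+8\gamma^2\le4\gamma$. We have $C=M(\ell+1)L$. A collector has at most $3(\Delta-1)^H\le9L$ variables, so $n\le10C$. The numbers $n$, $m$ and $N$ do not depend on the random choices.

Choose $y$ as in Lemma 2(i), set all inputs to $1/2$, and take equality in (31). This point is feasible, so $f^*\ge(\frac12+\theta)C$.

Now consider any feasible point satisfying (17). For a fixed arc $a$, each collector has exactly one input marked $a$. The objective is therefore at most $L\sum(\xi_{a,p}+\theta)$, summed over all cores and positions. It follows that the average of $\xi_{a,p}$ over cores and positions is at least $\frac12-\epsilon$.

Let $\bar Y$ be the average of (27) over the cores. Sum (30) over $p$, and average over the cores and over $a\in A$. By Lemma 2(ii),

$$-\frac{\bar Y}2+\frac14\le8\gamma\epsilon(\ell+1)\le\frac18.$$

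So $\bar Y\ge1/4$ whenever the method succeeds. As in (28),

$$\mathbb E\,\bar Y\ge1/40\qquad\text{for every } M, \tag{32}$$

where the expectation now includes the random construction.

We show that, on the contrary, $\mathbb E\,\bar Y\to0$ as $M\to\infty$. Explore a view of radius $T+1$, revealing partners as they are needed. The number of cores and collectors met is bounded independently of $M$. Hence, with probability $1-O(1/M)$, every partner revealed is new. Up to $O(1/M)$ in total variation, the view therefore has the law it would have in an *ideal construction*, where every partner is a fresh core or a fresh, independently marked collector.

In the ideal construction, $\xi_{a,p}$ separates the network into a core side and a collector side. Let $G_d(a,p)$ and $Q_d(a,p)$ be the laws of its views of radius $d$ on these two sides. We claim that

$$G_d(a,p)=G_d(b,p)\quad\text{and}\quad Q_d(a,p)=Q_d(b,p) \tag{33}$$

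whenever $\xi_{a,p}$ and $\xi_{b,p}$ are both farther than $d$ from the rim, with distance measured within a core. The claim is clear for $d=0$. Suppose it holds for all smaller radii.

For $G_d$, property (S) matches the two views within the core. Any other variable $\xi$ in these views lies at some distance $d'\ge1$ from the center. It and its image have the same position, and both are farther than $d-d'$ from the rim. By induction, the collector sides attached to them have equal laws to radius $d-d'$. The attachments are independent, so the first equality follows.

For $Q_d$, couple the two collectors by interchanging the marks $a$ and $b$. This preserves the uniform law of the marking and places the two centers at the same input. Exactly one other input is affected. If it lies at distance $d'\le d$, its attached core side has law $G_{d-d'}(b,p)$ in one collector and $G_{d-d'}(a,p)$ in the other. These laws are equal by induction, which proves (33).

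Finally let $a\in A$. By Lemma 2(iii), the variables $y_{a,\ell}$ and $y_{\bar a,\ell}$ are farther than $T+1$ from the rim of their core. The argument given for $G_d$ shows that their ideal views of radius $T+1$ have the same law. Their expected outputs therefore differ by $O(1/M)$. Thus $\mathbb E\,\bar Y=O(1/M)$, which contradicts (32) for large $M$. ∎

## References

(1) Ahmadi, M., Kuhn, F. and Oshman, R., "Distributed Approximate Maximum Matching in the CONGEST Model," International Symposium on Distributed Computing, 2018.

(2) Boob, D., Sawlani, S. and Wang, D., "Faster Width-dependent Algorithm for Mixed Packing and Covering LPs," arXiv:1909.12387, 2019.

(3) Brown, R., Rossi, F., Solovey, K., Wolf, M.T. and Pavone, M., "On Local Computation for Optimization in Multi-Agent Systems," arXiv:2002.12313, 2020.

(4) Diakonikolas, J. and Kornowski, G., "Nearly-Tight Oracle Complexity of Packing and Covering Linear Programs," arXiv:2611.30805, 2026.

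(5) Duchi, J., Hazan, E. and Singer, Y., "Adaptive Subgradient Methods for Online Learning and Stochastic Optimization," Journal of Machine Learning Research, Vol. 12 (2011), pp. 2121-2159.

(6) Faour, S., Fuchs, M. and Kuhn, F., "Distributed CONGEST Approximation of Weighted Vertex Covers and Matchings," International Conference on Principles of Distributed Systems, 2021.

(7) Floréen, P., Kaski, P., Musto, T. and Suomela, J., "Approximating Max-Min Linear Programs with Local Algorithms," International Parallel and Distributed Processing Symposium, 2008.

(8) Gabay, D. and Mercier, B., "A Dual Algorithm for the Solution of Nonlinear Variational Problems via Finite Element Approximation," Computers and Mathematics with Applications, Vol. 2 (1976), pp. 17-40.

(9) Kuhn, F., Moscibroda, T. and Wattenhofer, R., "The Price of Being Near-Sighted," ACM-SIAM Symposium on Discrete Algorithms, 2006.

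(10) Kuhn, F., Moscibroda, T. and Wattenhofer, R., "Local Computation: Lower and Upper Bounds," Journal of the ACM, Vol. 63 (2016); arXiv:1011.5470.

(11) Linial, N., "Locality in Distributed Graph Algorithms," SIAM Journal on Computing, Vol. 21 (1992), pp. 193-201.

(12) Linial, N. and Saks, M., "Low Diameter Graph Decompositions," Combinatorica, Vol. 13 (1993), pp. 441-454.

(13) Murphy, F.H., "A Class of Exponential Penalty Functions," Discussion Paper No. 22, Northwestern University, 1972.

(14) Papadimitriou, C.H. and Yannakakis, M., "Linear Programming without the Matrix," ACM Symposium on Theory of Computing, 1993.

(15) Sherman, J., "Area-Convexity, $\ell_\infty$ Regularization, and Undirected Multicommodity Flow," ACM Symposium on Theory of Computing, 2017, pp. 452-460.

(16) Shin, S., Anitescu, M. and Zavala, V.M., "Exponential Decay of Sensitivity in Graph-Structured Nonlinear Programs," SIAM Journal on Optimization, Vol. 32 (2022), pp. 1156-1183.

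(17) Xu, Z., Taylor, G., Li, H., Figueiredo, M., Yuan, X. and Goldstein, T., "Adaptive Consensus ADMM for Distributed Optimization," arXiv:1706.02869, 2017.
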